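\documentclass[10pt,a4paper,oneside,reqno]{amsart}

\usepackage{amsmath,amssymb}
\usepackage{geometry}
\usepackage{algorithm}
\usepackage{hyperref}

\def\R{\mathbb{R}}
\def\A{\mathcal{A}}
\def\U{\mathcal{U}}
\DeclareMathOperator{\Res}{Res}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\begin{document}

\title[Enclosing Polyellipsoids in Polynomial Time]{Minimal Enclosing Polyellipsoids in Polynomial Time:\\ An Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
In this paper we revisit the problem of covering $n$ demand points in $\R^d$ by a translated polyellipsoid with $k$ given foci and smallest radius. Blanco and Puerto showed that it is solvable in polynomial time for fixed $k$ and $d$, by means of Helly's theorem and Dyer's algorithm for convex programs. We give a short direct proof based on the intermediate value theorem and the resultant of two univariate polynomials. It needs no convex programming, no optimality conditions and no quantifier elimination, and it yields both the radius and an optimal translation for every instance. We also recover the bound $O(n^{d+1})$, and extend the argument to other norms and to ordered median polyellipsoids.
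\end{abstract}

\maketitle

\section{Introduction}

Two of the oldest models in Continuous Location are the Weber problem, in which a facility minimizes the weighted sum of its distances to some demand points, and the $1$-center problem, in which it minimizes the largest of them. The latter asks for a smallest enclosing ball, and on the plane it admits geometric algorithms \cite{EH} as well as linear time ones \cite{Megiddo}. The sublevel sets of the Weber objective are the \textit{polyellipsoids}, whose algebraic equations were studied by Nie, Parrilo and Sturmfels \cite{NPS}.

Blanco and Puerto \cite{BP} combined the two models by asking for the translated polyellipsoid of least radius that covers $n$ demand points. Their main complexity result \cite[Theorem 2]{BP} states that the Euclidean problem is solvable in time polynomial in $n$ when the dimension $d$ and the number of foci $k$ are fixed. They split the problem into $O(n^{d+1})$ subproblems with Helly's theorem, write each of them as a convex program with auxiliary distance variables, and call an algorithm of Dyer \cite{Dyer}. For the underlying algebraic procedures they refer to \cite{Dyer} and to Renegar's work on the first-order theory of the reals \cite{Renegar}.

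On the other hand, the problem is a quasiconvex program \cite{ABE,Eppstein}, so that the methods for LP-type problems \cite{Amenta,MSW} reduce it to an expected linear number of operations on subproblems of constant size. These methods do not say how to solve the subproblems, and that is where the difficulty lies. With a single demand point one already faces the Weber problem, which in general cannot be solved by radicals \cite{Bajaj}. The usual remedy is to quote a quantifier elimination algorithm \cite{Collins,Renegar}, which then does the work.

In this paper we solve the problem directly, by elimination and back-substitution. The graph of the objective function lies in the zero set of an explicit polynomial. Near a minimizer, a continuous function of one variable takes equal values at two points $t$ and $t+h$, for every small $h>0$. Hence the polynomial and its shift by $h$ have a common root, and a single resultant removes the variable. After $d$ such steps one is left with a univariate polynomial that vanishes at the optimal radius. No decomposition of the demand set is needed, and nondifferentiable points, collinear foci and multiple optima require no separate treatment.

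The closest earlier method that we know of is Yang's successive resultant method. Han, Jin and Xia \cite[Section 4]{HJX} proved that it computes the infimum of a polynomial, by following real roots over the open cells of a cylindrical algebraic decomposition. In our setting the above observation replaces that analysis. Comparing the values at $t$ and $t+h$ and cancelling $h$ is, of course, Fermat's method for extrema. Keeping the lowest nonzero coefficient of a perturbed resultant is an idea of Canny \cite{Canny}, and our substitution rule is Lazard's \cite{Lazard} (see also \cite[Definition 2.6]{MPP}). We use none of the theorems in those papers. Our contribution is to show that these devices alone give a complete proof of the theorem of Blanco and Puerto.

The rest of the paper has five sections. In Section \ref{sec:2} we state the problem and the model of computation. Section \ref{sec:3} contains the proof of polynomiality, followed by a short decomposition argument that lowers the running time to $O(n^{d+1})$. A degenerate instance is worked out in Section \ref{sec:4}. Section \ref{sec:5} deals with other norms, with ordered median polyellipsoids and with a more restrictive model of computation, and Section \ref{sec:6} closes with some remarks.

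\section{The covering problem and its equation}\label{sec:2}

In this section we fix the notation and write down a polynomial that vanishes on the graph of the objective function.

Let $\A\subset\R^d$ be a set of $n\geq 1$ demand points and $\U\subset\R^d$ a set of $k$ foci, with weights $\omega_u\geq 0$ adding up to one. Until Section \ref{sec:5}, $\|\cdot\|$ is the Euclidean norm. The polyellipsoid with foci $x+\U$ and radius $r$ covers $a\in\A$ when
$$
\varphi_a(x):=\sum_{u\in\U}\omega_u\|a-u-x\|\leq r .
$$
The minimum radius enclosing polyellipsoid problem is therefore
\begin{equation}\label{mep}\tag{MEP}
r^*=\min_{x\in\R^d}F(x),\qquad\mbox{where } F(x)=\max_{a\in\A}\varphi_a(x).
\end{equation}
The function $F$ is Lipschitz and \textit{coercive}, i.e., $F(x)\to+\infty$ as $\|x\|\to\infty$. Thus, its minimizers form a nonempty compact set, and we denote by $x^*$ the lexicographically smallest one.

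As in \cite{BP}, we count algebraic operations and comparisons on real numbers. Arithmetic operations and comparisons have unit cost, and listing the real roots of a nonzero univariate polynomial has a cost polynomial in its degree. Root extraction is only a convenience, and it is removed in Section \ref{sec:model}. All implied constants may depend on $k$ and $d$.

We say that a \emph{nonzero} real polynomial $P(x,r)$ is an \textit{equation} of a function $f$ if $P(x,f(x))=0$ for all $x$. Multiplying the usual equations of the polyellipsoids (cf.\ \cite[Lemma 2.1]{NPS}), one gets an equation of $F$:
\begin{equation}\label{eq:P}
P_d(x,r)=\prod_{a\in\A}\ \prod_{s\in\{-1,1\}^{\U}}\Big(r-\sum_{u\in\U}s_u\,\omega_u\|a-u-x\|\Big).
\end{equation}
Indeed, the inner product is even in each of its $k$ distances, so that only their squares appear in its expansion. Hence $P_d$ is a polynomial. It has total degree $n2^k$, it is monic in $r$, and one of its factors vanishes when $r=F(x)$.

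\section{On the complexity of \eqref{mep}}\label{sec:3}

\subsection{An elimination approach}

Assigning a value to a variable may turn a polynomial into zero, and we avoid this by cancelling first. Given a nonzero polynomial $R(w,z)$, with $z$ a single variable, and $c\in\R$, write $R=(z-c)^e\widetilde R$ with $e\geq 0$ as large as possible, and let
$$
[R]_{z=c}:=\widetilde R(w,c).
$$
This is the first nonzero coefficient in the expansion of $R$ in powers of $z-c$. In particular, it is always a nonzero polynomial in $w$. Several such substitutions are performed from left to right.

\begin{lem}\label{lem:1}
If $(\bar w,c)$ is a limit of zeros $(w,z)$ of $R$ with $z\neq c$, then $[R]_{z=c}$ vanishes at $\bar w$.
\end{lem}
\begin{proof}
Those points are zeros of $\widetilde R$, and so is their limit.
\end{proof}

Recall that the resultant $\Res_t$ of two polynomials of formal degree $m\geq 1$ in $t$ is their Sylvester determinant, which has order $2m$ and whose nonzero entries are their coefficients. It vanishes if the polynomials have a common complex root, and the converse holds if the leading coefficients are nonzero. The next result, in which the vector $y$ may be empty, is the key step.

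\begin{lem}\label{lem:2}
Let $f(y,t)$, $t\in\R$, be a continuous and coercive function with equation $P(y,t,r)$. Then
$$
R(y,r,h):=\Res_t\big(P(y,t,r),\,P(y,t+h,r)\big)
$$
is a nonzero polynomial, and $[R]_{h=0}$ is an equation of $y\mapsto\min_{t}f(y,t)$.
\end{lem}
\begin{proof}
The polynomial $P$ involves $t$. Otherwise, for every $y$ it would vanish at the infinitely many values $r=f(y,t)$, and it would be zero. Choose $(y,r)$ at which the leading coefficient of $P$ in $t$ does not vanish, and then a number $h$ which is not a difference of complex roots of $P(y,\cdot,r)$. For this choice the two polynomials have no common root, so $R\neq 0$.

Now fix any $y$, and let $\tau$ be a minimizer of $g=f(y,\cdot)$. For $h>0$, the difference $g(t+h)-g(t)$ is nonpositive at $t=\tau-h$ and nonnegative at $t=\tau$. Thus, there is $t_h\in[\tau-h,\tau]$ with
$$
g(t_h)=g(t_h+h)=:r_h .
$$
Then $t_h$ is a common root of $P(y,t,r_h)$ and $P(y,t+h,r_h)$, whence $R(y,r_h,h)=0$. Since $r_h\to g(\tau)$ as $h\downarrow 0$, Lemma \ref{lem:1} shows that $[R]_{h=0}$ vanishes at $(y,g(\tau))$.
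\end{proof}

Let $F_j(x_1,\ldots,x_j)$ be the minimum of $F$ over $x_{j+1},\ldots,x_d$, so that $F_d=F$ and $F_0=r^*$. For $j\geq 1$ these functions inherit from $F$ its Lipschitz constant and its coercivity. Starting from \eqref{eq:P}, we define
\begin{equation}\label{eq:elim}
P_{j-1}=\Big[\Res_{x_j}\big(P_j(x_1,\ldots,x_j,r),\,P_j(x_1,\ldots,x_j+h,r)\big)\Big]_{h=0},\qquad j=d,\ldots,1.
\end{equation}
By Lemma \ref{lem:2}, each $P_j$ is an equation of $F_j$. In particular, $r^*$ is a root of the nonzero polynomial $P_0(r)$. The same polynomials give the coordinates of $x^*$, one after the other.

\begin{lem}\label{lem:3}
For $j=1,\ldots,d$, the number $x_j^*$ is a root of the nonzero univariate polynomial
$$
[P_j]_{x_1=x_1^*,\,\ldots,\,x_{j-1}=x_{j-1}^*,\;r=r^*}.
$$
\end{lem}
\begin{proof}
If $P$ is an equation of a continuous function $f(z,y)$, then $[P]_{z=c}$ is an equation of $f(c,\cdot)$: apply Lemma \ref{lem:1} to the zeros $(z,y,f(z,y))$ with $z\to c$, $z\neq c$. Using this $j-1$ times, $Q=[P_j]_{x_1=x_1^*,\ldots,x_{j-1}=x_{j-1}^*}$ is an equation of $g(t)=F_j(x_1^*,\ldots,x_{j-1}^*,t)$.

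As $x^*$ is the lexicographically smallest minimizer, $g(x_j^*)=r^*$ and $g(t)>r^*$ for $t<x_j^*$. Hence $(x_j^*,r^*)$ is a limit of zeros $(t,g(t))$ of $Q$ with $g(t)\neq r^*$. By Lemma \ref{lem:1}, $[Q]_{r=r^*}$ vanishes at $x_j^*$.
\end{proof}

We have thus obtained a finite dominating set for the problem, which Algorithm \ref{alg:1} enumerates.

\begin{algorithm}[h]
\caption{Elimination and back-substitution for \eqref{mep}.\label{alg:1}}
\begin{enumerate}
\item[\bf 1.] Compute $P_d,\ldots,P_0$ by \eqref{eq:P} and \eqref{eq:elim}.
\item[\bf 2.] List all the tuples $(\rho,\xi_1,\ldots,\xi_d)$ in which $\rho$ is a real root of $P_0$ and, successively for $j=1,\ldots,d$, $\xi_j$ is a real root of $[P_j]_{x_1=\xi_1,\ldots,x_{j-1}=\xi_{j-1},\,r=\rho}$.
\item[\bf 3.] Evaluate $F$ at each listed $\xi$, and return the lexicographically smallest vector $(F(\xi),\xi)$.
\end{enumerate}
\end{algorithm}

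\begin{thm}[{\cite[Theorem 2]{BP}}]\label{th:1}
For fixed $k$ and $d$, the Euclidean problem \eqref{mep} can be solved in time polynomial in $n=|\A|$.
\end{thm}
\begin{proof}
Since $P_0(r^*)=0$, Lemma \ref{lem:3} shows that $(r^*,x^*)$ is listed in Step 2. It is therefore the output of Algorithm \ref{alg:1}.

If $P_j$ has total degree $D$, the resultant in \eqref{eq:elim} has total degree at most $2D^2$. Thus, all the degrees are bounded by $N=(n2^{k+1})^{2^d}$, which is polynomial in $n$. The number of variables is bounded, so products, shifts and the substitutions $[\,\cdot\,]$ take $N^{O(1)}$ operations on coefficients. The same holds for each resultant: evaluate the determinant on the grid $\{0,\ldots,N\}^{j+1}$ by Gaussian elimination, and interpolate. Finally, every polynomial in Step 2 is nonzero, so that at most $N^{d+1}$ tuples arise at each stage, and one evaluation of $F$ takes $O(n)$ operations.
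\end{proof}

\subsection{A decomposition approach}

The proof of Theorem \ref{th:1} is complete, and it has not used convexity. Convexity serves to lower the exponent to the value $d+1$ obtained in \cite{BP}. As there, we use Helly's theorem \cite{Helly}: if finitely many convex subsets of $\R^d$ have empty intersection, then at most $d+1$ of them already have empty intersection. In order to obtain the translation as well as the radius, we break ties lexicographically, as is customary for LP-type problems \cite{Amenta,ABE}.

Let $\prec$ be the lexicographic order on $\R^{d+1}$. For a nonempty $S\subseteq\A$, let $v(S)$ be the $\prec$-smallest vector of the form $(\max_{a\in S}\varphi_a(x),x)$. This is the output of Algorithm \ref{alg:1} for the demand set $S$, and $v(\A)=(r^*,x^*)$.

\begin{cor}\label{cor:1}
The vector $(r^*,x^*)$ is the $\prec$-largest of the vectors $v(S)$ with $1\leq|S|\leq d+1$. Consequently, for fixed $k$ and $d$, \eqref{mep} can be solved in $O(n^{d+1})$ time.
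\end{cor}
\begin{proof}
Clearly $v(S)\preceq v(\A)$ for all $S$. The set $C_a=\{x:(\varphi_a(x),x)\prec v(\A)\}$ is convex, being the projection of the intersection of the convex sets $\{(r,x):r\geq\varphi_a(x)\}$ and $\{(r,x):(r,x)\prec v(\A)\}$. Moreover, $\bigcap_{a\in S}C_a$ is empty if and only if $v(S)=v(\A)$. This holds for $S=\A$ and hence, by Helly's theorem, for some $S$ with $|S|\leq d+1$. On each of the $O(n^{d+1})$ sets of at most that size, Algorithm \ref{alg:1} takes constant time.
\end{proof}

\section{Case study: A degenerate instance on the line}\label{sec:4}

In this section we illustrate the role of the cancellations. Take $d=1$, $\A=\{0\}$ and $\U=\{-1,1\}$ with equal weights. Then $F(x)=\max\{1,|x|\}$, and the whole interval $[-1,1]$ is optimal. One finds
$$
P_1=(r^2-1)(r^2-x^2),\qquad \Res_x\big(P_1(x,r),P_1(x+h,r)\big)=(r^2-1)^4\,h^2\,(h^2-4r^2).
$$
Plainly setting $h=0$ in the resultant, or $r=1$ in $P_1$, gives zero. Instead, Algorithm \ref{alg:1} computes
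$$
P_0=-4r^2(r^2-1)^4,\qquad [P_1]_{r=0}=x^2,\qquad [P_1]_{r=\pm1}=\pm2(1-x^2).
$$
The candidate translations are $-1$, $0$ and $1$, and the output is $(r^*,x^*)=(1,-1)$.

\section{Extensions}\label{sec:5}

In this section we show that the results depend neither on the Euclidean norm nor on having root extraction as a primitive.

\subsection{Other norms and ordered median polyellipsoids}

Let $\lambda\in\R^k_+$ with $\lambda_1>0$. In the ordered median version of the problem \cite[Section 6.2]{BP}, $\varphi_a(x)$ is replaced by $\psi_a(x)=\sum_{i=1}^k\lambda_i\delta_i$, where $\delta_1\geq\cdots\geq\delta_k$ are the numbers $\omega_u\|a-u-x\|$ in sorted order. The choice $\lambda=(1,\ldots,1)$ gives back \eqref{mep}.

\begin{thm}\label{th:2}
Fix $k$, $d$ and a norm which is either polyhedral or an $\ell_p$-norm with rational $p\geq 1$. Then $\max_{a\in\A}\psi_a$ can be minimized in time polynomial in $n$. If $\lambda_1\geq\cdots\geq\lambda_k$, it can be minimized in $O(n^{d+1})$ time.
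\end{thm}
\begin{proof}
Consider the real functions of $z=(x,a,\U,\omega,\lambda)$ having an equation $P(z,r)$ which is monic in $r$. They are the functions integral over $\R[z]$, and so they form a ring containing the polynomials \cite[Corollary 5.3]{AM}. If $f\geq 0$ is in this ring, so is $f^{1/q}$ for every positive integer $q$, with equation $P(z,r^q)$. A function that agrees at each point with one of finitely many members is also a member, as one sees by multiplying their equations. This accounts for absolute values, maxima and sorting. Thus $\psi_a(x)$, as a function of $z$, has a monic equation which depends only on $k$, $d$ and the norm.

Substituting the data and multiplying over $a\in\A$, we get an equation of $\max_a\psi_a$ of degree $O(n)$, which takes the place of \eqref{eq:P}. Each $\psi_a$ is Lipschitz, it is coercive because $\psi_a\geq\lambda_1\varphi_a/k$, and it is evaluated with a bounded number of operations and radicals. The proof of Theorem \ref{th:1} uses nothing else. If $\lambda$ is nonincreasing, the rearrangement inequality shows that $\psi_a$ is the maximum of $\sum_i\lambda_i\omega_{u_i}\|a-u_i-x\|$ over all the orderings $u_1,\ldots,u_k$ of $\U$. Then $\psi_a$ is convex, and the proof of Corollary \ref{cor:1} applies too.
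\end{proof}

\subsection{Computing without root extraction}\label{sec:model}

All our bounds remain valid if only $+,-,\times,\div$ and comparisons are allowed. In that case a root is stored, and reported, as a pair $(p,i)$, meaning the $i$th real root of the polynomial $p$. We use the following standard consequence of the Sturm--Sylvester theorem for \emph{univariate} polynomials \cite[Section 10.4]{BPR}. If $K$ is a subfield of $\R$ and $p,q\in K[t]$ have degree at most $N$, with $p\neq 0$, then the number of real roots of $p$, and the signs of $q$ at these roots in increasing order, can be found with $N^{O(1)}$ arithmetic operations and comparisons in $K$.

For a real root $\alpha$ of $p$, represent the elements of $K(\alpha)$ as quotients $q_1(\alpha)/q_2(\alpha)$, with $q_1$ and $q_2$ reduced modulo $p$. An operation or a comparison in $K(\alpha)$ then costs $N^{O(1)}$ operations and comparisons in $K$. Each single operation of our algorithms takes place in a field obtained from the data by adjoining a bounded number of roots. In the Euclidean case there are $d+1$ for a tuple $(\rho,\xi)$, $k$ more for a value $\varphi_a(\xi)$, and at most twice as many in total for a comparison. Hence the running time is multiplied by $N^{O(1)}$. This factor is polynomial in $n$ in Theorem \ref{th:1} and constant in Corollary \ref{cor:1}, and likewise in the two parts of Theorem \ref{th:2}.

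\section{Conclusions}\label{sec:6}

We have derived the polynomial solvability of the minimal enclosing polyellipsoid problem from three properties of its objective function: it is Lipschitz, it is coercive, and it satisfies an explicit polynomial equation of degree $O(n)$. The solution is then obtained from $d$ resultants and the roots of univariate polynomials, and convexity enters only to reduce the running time to $O(n^{d+1})$.

The degree bound is exponential in $k$ and doubly exponential in $d$, so the method is meant as a proof, and not as a substitute for the conic and decomposition algorithms tested in \cite{BP}. A natural topic for further research is whether a similarly short argument can keep the degrees singly exponential in $d$.

\begin{thebibliography}{99}

\bibitem{Amenta} N. Amenta (1994). Helly-type theorems and generalized linear programming. \emph{Discrete Comput. Geom.} 12, 241--261.

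\bibitem{ABE} N. Amenta, M. Bern and D. Eppstein (1999). Optimal point placement for mesh smoothing. \emph{J. Algorithms} 30, 302--322.

\bibitem{AM} M.F. Atiyah and I.G. Macdonald (1969). \emph{Introduction to Commutative Algebra}. Addison-Wesley.

\bibitem{Bajaj} C. Bajaj (1988). The algebraic degree of geometric optimization problems. \emph{Discrete Comput. Geom.} 3, 177--191.

\bibitem{BPR} S. Basu, R. Pollack and M.-F. Roy (2006). \emph{Algorithms in Real Algebraic Geometry}, 2nd edition. Springer.

\bibitem{BP} V. Blanco and J. Puerto (2019). Minimal radius enclosing polyellipsoids. arXiv:1910.13428.

\bibitem{Canny} J. Canny (1990). Generalised characteristic polynomials. \emph{J. Symbolic Comput.} 9, 241--250.

\bibitem{Collins} G.E. Collins (1975). Quantifier elimination for real closed fields by cylindrical algebraic decomposition. \emph{Lecture Notes in Comput. Sci.} 33, 134--183.

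\bibitem{Dyer} M. Dyer (1992). A class of convex programs with applications to computational geometry. \emph{Proc. 8th Annual Symposium on Computational Geometry}, 9--15.

\bibitem{EH} J. Elzinga and D.W. Hearn (1972). Geometrical solutions for some minimax location problems. \emph{Transportation Sci.} 6, 379--394.

\bibitem{Eppstein} D. Eppstein (2005). Quasiconvex programming. In \emph{Combinatorial and Computational Geometry}, MSRI Publications 52. arXiv:cs/0412046.

\bibitem{HJX} J. Han, Z. Jin and B. Xia (2012). Proving inequalities and solving global optimization problems via simplified CAD projection. arXiv:1205.1223.

\bibitem{Helly} E. Helly (1923). \"Uber Mengen konvexer K\"orper mit gemeinschaftlichen Punkten. \emph{Jahresber. Deutsch. Math.-Verein.} 32, 175--176.

\bibitem{Lazard} D. Lazard (1994). An improved projection for cylindrical algebraic decomposition. In \emph{Algebraic Geometry and its Applications}, Springer, 467--476.

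\bibitem{MSW} J. Matou\v{s}ek, M. Sharir and E. Welzl (1996). A subexponential bound for linear programming. \emph{Algorithmica} 16, 498--516.

\bibitem{MPP} S. McCallum, A. Parusi\'nski and L. Paunescu (2019). Validity proof of Lazard's method for CAD construction. \emph{J. Symbolic Comput.} 92, 52--69. arXiv:1607.00264.

\bibitem{Megiddo} N. Megiddo (1983). Linear-time algorithms for linear programming in $\R^3$ and related problems. \emph{SIAM J. Comput.} 12, 759--776.

\bibitem{NPS} J. Nie, P.A. Parrilo and B. Sturmfels (2008). Semidefinite representation of the $k$-ellipse. In \emph{Algorithms in Algebraic Geometry}, IMA Vol. Math. Appl. 146, 117--132. arXiv:math/0702005.

\bibitem{Renegar} J. Renegar (1992). On the computational complexity and geometry of the first-order theory of the reals, I--III. \emph{J. Symbolic Comput.} 13, 255--352.

\end{thebibliography}

\end{document}
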